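# Sporades: Conflict-free Machine Learning without a Conflict Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We present Sporades, an algorithm that parallelizes an arbitrary stochastic update method and returns exactly its serial output. Cyclades does this when the variables touched by each update are fixed in advance. We let each update be any program that chooses what to read and write from the values it finds, so its conflicts are known only after the run. We prove that under random sampling this knowledge is not needed. For every family of updates, every sampling distribution and every number of cores, the expected time of Sporades is within a polylogarithmic factor of the best Cyclades schedule chosen in hindsight. We also extend the sharp shattering threshold behind Cyclades to conflict graphs that change with the model. Two lower bounds delimit the result: it is false for worst-case update orders, and it is false if the benchmark is replaced by the critical path of the run.

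## 1 Introduction

Hogwild! [2] parallelizes stochastic optimization by tolerating conflicts between updates. Cyclades [1] avoids them. It samples a batch, splits it into the connected components of its conflict graph, and gives each component to one core. The output is that of the serial algorithm, so no new convergence proof is required. If each of $n$ updates conflicts with at most $\Delta$ others, a random batch of size $(1-\epsilon)n/\Delta$ has components of logarithmic size [1, 3], and a nearly linear speedup follows.

This argument treats the updates as black boxes except in one respect: it needs their access patterns in advance. Many algorithms have no fixed pattern. In a routed network, the current weights decide which experts an example visits. A perceptron writes only when it errs. A growing tree sends each point to a leaf created by earlier points. The graph of all possible conflicts can then be complete, even though actual conflicts are rare.

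The usual remedy is speculation. However, an update executed on the wrong state may write to the wrong places. Those writes mislead other updates, which write to further wrong places. A serial run with few conflicts does not appear to limit this cascade, and for a worst-case order we show that it does not.

Our main result is that random sampling does limit it, for every program. Give Cyclades a recording of the serial run, and let it choose all of its batches optimally. Sporades matches this scheduler up to logarithmic factors, with no recording and no parameters to tune. We assume nothing about smoothness, convexity or sparsity, or about which variables are accessed in states that the serial run avoids.

Section 2 sets up the model, and Section 3 gives the algorithm and its guarantees. Section 4 contains the lower bounds. We review earlier work in Section 5 and conclude in Section 6. The longer proofs are in the appendices.

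## 2 Stochastic Updates with State-Dependent Access

A *state* $\mathbf x$ assigns a value to each shared variable. An *update* is a program that makes finitely many *accesses*, each a read or a write of one variable. Its next step may depend arbitrarily on the values it has read.

There are $n$ updates and a distribution $\mathcal D$ on them. The serial algorithm draws $i_1,\dots,i_T$ independently from $\mathcal D$ and applies these updates in order, visiting states $\mathbf x_0,\dots,\mathbf x_T$. Our bounds do not depend on $n$, so internal random bits can be made part of the index. We charge time $\kappa$ for each update, where $\kappa$ bounds its running time on reachable states. For simplicity, $T$ is a power of two.

**Conflicts in hindsight.** The *footprint* of an execution records which variables it reads and which it writes. Two footprints *conflict* if one writes a variable that the other accesses. Otherwise they are *compatible*, written $A\perp A'$.

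**Definition 1.** The *realized conflict graph* joins two of the steps $1,\dots,T$ if their footprints in the serial run conflict. Let $M(a,b]$ be the size of the largest component of the subgraph induced on steps $a+1,\dots,b$. Define

$$\mathrm{OPT}=\min_{0=t_0<t_1<\dots<t_r=T}\ \sum_{j=1}^{r}M(t_{j-1},t_j].$$

Cyclades processes each component serially. Hence even with hindsight, any Cyclades schedule on $P$ cores takes time at least $\kappa\max\{T/P,\mathrm{OPT}\}$.

**Definition 2.** The *conflict degree* $d(i,\mathbf x)$ is the probability, over $j\sim\mathcal D$, that updates $i$ and $j$ conflict when each is executed on $\mathbf x$. We write $d_t=d(i_t,\mathbf x_{t-1})$.

With fixed access patterns and uniform sampling, $d_t\le(\Delta+1)/n$.

**Our main result.** The notation $\tilde O,\tilde\Omega$ hides powers of $\log(\kappa T)$.

**Theorem 1 (informal).** *For every stochastic update algorithm and every $P$, Sporades returns $\mathbf x_T$ on $P$ cores in expected time*

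$$\tilde O\big(\kappa\,(T/P+\mathbb E[\mathrm{OPT}])\big).$$

*If the serial run has all $d_t\le p$ with high probability, the speedup is $\tilde\Omega(P)$ for every $P\le\min\{T,1/p\}$.*

**Example 1.** Consider a network with $\ell$ layers of $m$ experts. In each layer, a fixed function of the incoming activation selects one expert. An SGD step reads and writes the $\ell$ experts it visits. The routes depend on the weights, so any two examples may conflict. Suppose that during serial training no expert receives more than a $c/m$ fraction of the data. Then $d_t\le c\ell/m$, and serial backpropagation is reproduced exactly, with nearly linear speedup on up to $m/(c\ell)$ cores. The routing functions may be discontinuous.

**Example 2.** On dense data, a perceptron step that makes a mistake conflicts with every other step, so degree bounds are useless. If the run makes $k$ mistakes, putting each in its own batch shows that $\mathrm{OPT}\le2k+1$. Sporades exploits this without being told anything about perceptrons.

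**Remark 1.** The comparison with OPT also holds for an epoch sampled without replacement. See Appendix D.

## 3 Sporades: Discovering the Conflict Groups

Sporades runs groups of updates in isolation, merges the groups that collide, and runs them again. If a group grows too large, it splits the batch in two. We describe the ingredients in turn.

**Isolated runs compose.** Fix a starting state. A *word* $w$ is a finite sequence of updates. Its *run* is its serial execution from that state, and $F(w)$ is the union of the resulting footprints. The run has a conflict graph on the positions of $w$. If this graph is connected, $w$ is a *cluster*. We identify a set of positions with the subword it spells.

**Lemma 1.** *Partition the positions of $w$ into $S_1,\dots,S_r$. The footprints $F(S_1),\dots,F(S_r)$ of the isolated runs are pairwise compatible if and only if the conflict graph of $w$ has no edge between different parts. In that case each update behaves identically in the joint run and in its isolated run.*

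In particular, every component of a run is a cluster.

**Sampling still shatters conflicts.** There is no longer a fixed graph from which to sample vertices. Nevertheless, the threshold of [3] survives.

**Theorem 2.** *Suppose $d(i,\mathbf x)\le p$ for every update $i$ and every reachable state $\mathbf x$. Let $0<\epsilon<1$ and $B\le(1-\epsilon)/p$. Then*

$$\Pr\big[M(0,B]\ge s\big]\le \frac2p\,e^{-\epsilon^2s/2}.$$

Lemma 1 and Theorem 2 are proved in Appendix A. Theorem 2 says that small components exist, but it does not find them.

**Finding the groups by merging.** Throughout, let

$$J=2\log_2T+30,\qquad \eta=\frac1{8J^2}.$$

> **Attempt**$(a,b]$, with $\mathbf x_a$ in shared memory
>
> 1. Put each of the steps $a+1,\dots,b$ in its own group.
> 2. In parallel, run each group from $\mathbf x_a$ in serial order, keeping its writes in a private buffer.
> 3. If the footprints of the groups are pairwise compatible, commit all buffers and **succeed**.
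> 4. Merge each connected set of conflicting groups.
> 5. If a group has more than $J$ updates, **fail**. Otherwise discard the buffers and go to 2.
>
> **Sporades**$(a,b]$
>
> Call Attempt$(a,b]$. If it fails, call Sporades on the first half of $(a,b]$ and then on the second half.

The full algorithm is Sporades$(0,T]$. An attempt on a single step always succeeds. Every speculative execution takes place in a reachable state, so no update sees inconsistent memory.

**Lemma 2.** *An attempt lasts at most $J$ rounds. If it succeeds, it leaves $\mathbf x_b$ in memory.*

*Proof.* Two groups left unchanged by a round are still compatible in the next round. So after the first round, every conflict involves a newly formed group. By induction, a group formed in round $r$ has at least $r+1$ updates, which proves the first claim. The second follows from Lemma 1, since each variable is written by at most one of the compatible groups. ∎

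**Real conflicts pay for failed attempts.** For a batch of length $B$, put

$$\Lambda=2\max\{B,J\},\qquad \theta=\frac{\eta}{512J\Lambda}.$$

The best cost per update that hindsight can achieve in a batch starting after step $a$ is

$$\rho_a=\min_{a<b\le T}\frac{M(a,b]}{b-a}.$$

For the analysis, extend the serial run beyond $T$ with independent samples.

**Lemma 3.** *Let $X$ be an independent Poisson variable with mean $\Lambda$, and define*

$$\beta_1=\Pr[\rho_a>\theta]+e^{-2\Lambda},\qquad 
\beta_2=\Lambda\cdot\mathbb E\,\#\Big\{a<t\le a+X:\ d_t>\frac{\eta}{16\Lambda}\Big\}.$$

*Then*

$$\Pr\big[\mathrm{Attempt}(a,a+B]\text{ fails}\big]\le\frac{256}{\eta^2}\min\{\beta_1,\beta_2\}+\Lambda2^{-J}.$$

This is the central step, and it is proved in Appendix B. The left side concerns speculative executions, while the right side concerns only the serial run.

The proof measures a footprint by its *heat*, the probability that an independent run conflicts with it. A cold cluster present in the sample is usually left alone, and so occurs as a true component. This bounds the number of cold clusters, and shows that they cannot merge into large groups. A hot execution has a first access that makes it hot. Up to that access it is cold, so it too occurs in real runs, where it quickly attracts another conflict. But the components of a real run are interleaved uniformly at random. A component that is revisited quickly is therefore likely to become large, and hindsight must pay for it.

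**The complete guarantee.** We can now state Theorem 1 precisely.

**Theorem 3.** *Fix any updates, distribution $\mathcal D$ and initial state. Let $Q$ be the number of attempts made by Sporades.*

*(a) Sporades always returns $\mathbf x_T$ and executes each sampled update $O(\log^2T)$ times. Its executions form at most $J^2Q$ parallel rounds. On $P$ cores it takes time $\tilde O(\kappa(T/P+Q))$.*

*(b) $\mathbb E[Q]=O(\log^8T)\cdot\mathbb E[\mathrm{OPT}]$.*

*(c) Let $p_1\ge\dots\ge p_T$. Suppose that with probability at least $1-T^{-4}$, we have $d_t\le p_t$ for all $t\le T$. Then $\mathbb E[Q]=O(\log^3T)\cdot(1+\sum_tp_t)$.*

*Proof.* (a) Correctness follows from Lemma 2. Each step lies in $1+\log_2T$ dyadic intervals. Each attempt has at most $J$ rounds, and runs groups of size at most $J$.

To find conflicts, sort the accesses by variable. For each variable that some group writes, link one such group to all the groups that access it. Then compute connected components [20]. A round on $B$ updates thus takes time $\tilde O(\kappa(B/P+1))$. Summing over the attempts gives (a).

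(b) Whether an attempt on a dyadic interval would fail depends only on the samples. If $Q'$ is the number of such failing intervals, then $Q\le1+2Q'$. There are fewer than $2T$ intervals, so the terms $e^{-2\Lambda}$ and $\Lambda2^{-J}$ in Lemma 3 contribute $O(1)$ in total. Also, summing over dyadic lengths,

$$\sum_B\Lambda/B=O(J).\tag{1}$$

Fix the samples and an optimal partition in Definition 1. Consider one of its batches $(t_{j-1},t_j]$, with largest component $s_j\ge1$. For $t_{j-1}\le a<t_j$ we have $\rho_a\le s_j/(t_j-a)$. Hence at most $1+s_j/(\theta B)$ multiples $a$ of $B$ in this range have $\rho_a>\theta$.

Since $1/(\theta B)=O(J^3\Lambda/B)$, equation (1) shows that $O(J^4)\,\mathrm{OPT}$ dyadic intervals have $\rho_a>\theta$. Take expectations and apply Lemma 3 with $\beta_1$, noting that $\eta^{-2}=O(J^4)$.

(c) Set aside the intervals with $a+4\Lambda>T$ or $p_{a+1}>\eta/(16\Lambda)$. Because $p_t$ is nonincreasing, the number of these with length $B$ is at most

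$$1+\frac{4\Lambda}{B}+\frac{16\Lambda}{\eta B}\sum_tp_t.$$

By (1), there are $O(J^3)(1+\sum_tp_t)$ of them in all. For every other interval, the Poisson tail bound $\Pr[X\ge4\Lambda]\le e^{-2\Lambda}$ gives

$$\beta_2\le\Lambda\big(4\Lambda T^{-4}+\mathbb E[X\mathbf 1_{X>4\Lambda}]\big)\le\Lambda^2(4T^{-4}+e^{-2\Lambda})=O(T^{-2}).$$

By Lemma 3, these intervals contribute $O(1)$ expected failures. ∎

## 4 Limits of Speculation

One might hope to drop the random sampling. One might also hope to replace OPT by the *critical path*, the longest increasing path in the realized conflict graph. Both are possible when access patterns are fixed and known. Neither is possible here.

A *black-box algorithm* is given the initial state and the sequence of update indices. In each round, it executes updates of its choice on states of its choice and observes their accesses. Its other computation is free.

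**Theorem 4.** *Fix $c\ge1$. Consider black-box algorithms that make at most $T^c$ executions and return $\mathbf x_T$ with probability at least $1/2$. For large $T$, there are distributions over families of updates, each update making $O(\log T)$ accesses, with the following properties.*

*(a) For a fixed order of the updates, $\mathrm{OPT}=O(\log T)$, but every such algorithm needs $\Omega(T/\log T)$ rounds.*

*(b) Under independent sampling, the critical path is $O(\log T)$ with probability $1-o(1)$, but every such algorithm needs $T^{\Omega(1)}$ rounds.*

Both constructions, given in Appendix C, pass information through writes that do not happen. The realized conflict graph does not record such dependencies. Theorem 3 shows that under random sampling, its components nevertheless account for their cost.

## 5 Related Work

The closest work is Cyclades [1], from which we take the goal of serial equivalence and the component-based schedule. Its analysis rests on Krivelevich's percolation bound for a fixed graph [3]. Theorems 2 and 3(c) extend these two results to state-dependent access, the latter up to logarithmic factors.

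Speculative execution goes back to optimistic concurrency control [4] and Time Warp [5]. Transaction repair [6] and Block-STM [7] execute transactions without declared access sets, and Saraph and Herlihy [8] measure the benefit of speculation on recorded workloads. These works establish correctness or observed performance. Versaci and Pingali [9] analyze conflict rates for a given conflict graph. We know of no earlier guarantee that, for arbitrary adaptive programs, speculation competes with a scheduler that has hindsight.

Provable speedups are known for particular algorithms, including clustering [10], greedy independent set [11] and randomized incremental constructions [12]. Those proofs use the structure of the problem. Liu and Yin [13] simulate single-site dynamics under an influence condition, with the location of every write known in advance. Maleki, Musuvathi and Mytkowicz [14] use the algebraic form of linear learners to follow sequential SGD.

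Several of our tools are classical. Bounding the number of connected sets by their probability of being components is the lattice animal argument of percolation theory [15]. Extracting a self-merging set of intermediate size follows Aizenman and Lebowitz [16]. The merging rule resembles clustering decoders for quantum codes [17]. The lower bounds combine the standard chain of random functions with amplification by monotone formulas, as in [19].

## 6 Conclusion

Under random sampling, conflict-free parallelization does not require knowing the conflicts. One algorithm recovers, up to logarithmic factors, all the parallelism that Cyclades could extract from a recording of the serial run.

The result is theoretical. We have run no experiments, and the powers of the logarithm are large and not optimized. Our conflicts are also defined by memory accesses, so an update that reads the entire model conflicts with every writer, even when those writes would not change its decision. Reducing the overhead and exploiting such insensitivity are natural next questions.

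## Appendix A. Isolated Runs and Shattering

**Proof of Lemma 1.** Compare the joint run with the isolated runs, one access at a time. As long as they agree, the next access has the same address and kind in both. The first disagreement must therefore be a read that returns different values. Some other part wrote that variable earlier, and this conflict is present in both the joint and the isolated runs. So under either condition of the lemma the runs agree, and the two conditions then coincide. ∎

An update stopped after a given number of accesses is itself a program. Lemma 1 thus also applies to runs stopped in the middle of an update.

**Lemma 4 (shuffling).** *Fix a state and a footprint $A$, and run $L$ independent samples. Let $Z\subseteq\{1,\dots,L\}$ be the union of the components that conflict with $A$. Given $|Z|$, the set $Z$ is uniformly distributed.*

*Proof.* Apply a uniformly random permutation of the positions, among those that preserve the order within each component. By Lemma 1, the new word has the same components with the same footprints. The inverse permutation is allowed for the new word, and both words allow the same number of permutations. The transition between words is therefore symmetric. The two words are equally likely, so the shuffle preserves the law of the sample. It sends $Z$ to a uniformly random set of the same size. ∎

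**Poisson sampling.** Place the samples, in order, at the points of an independent rate-one Poisson process $\Pi$. Write $\Pi_t$ for the part in $[0,t]$, and $\Pi_{<t}$ for the part in $[0,t)$. An *occurrence* of a word $C=(c_1,\dots,c_j)$ is any set of points that spells $C$. The expected number of occurrences in an interval of length $t$ is

$$m_t(C)=\frac{t^j}{j!}\prod_{r=1}^j\mathcal D(c_r).$$

For a family $\mathcal H$ of words, let $m_t(\mathcal H)=\sum_{C\in\mathcal H}m_t(C)$.

We use the multivariate Mecke formula [18, Theorem 4.4]. For an interval $I$ and $f\ge0$,

$$\mathbb E\sum_{S\text{ occurrence of }C\text{ in }I}f(S,\Pi\setminus S)=m_{|I|}(C)\,\mathbb E f(\tilde S,\Pi),\tag{2}$$

where $\tilde S$ is a copy of $C$ at sorted uniform times in $I$, independent of $\Pi$.

The same formula shows that the expected number of ordered pairs of disjoint occurrences from $\mathcal H$ in $I$ is $m_{|I|}(\mathcal H)^2$. Suppose $Y$ counts some collection of pairwise disjoint such occurrences. Since $\mathbf 1_{Y\ge1}\ge Y-\binom Y2$,

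$$\Pr[Y\ge1]\ge\mathbb EY-\tfrac12m_{|I|}(\mathcal H)^2.\tag{3}$$

**Proof of Theorem 2.** For a cluster $C=(c_1,\dots,c_j)$, let $\phi_t(C)=\Pr[F(\Pi_t)\perp F(C)]$.

Suppose $F(w)\perp F(C)$, and execute a fresh update $v$ after $w$. If $v$ conflicts with $F(C)$, let $c_r$ be the first update of $C$ that it conflicts with. In the reachable state produced by $w,c_1,\dots,c_{r-1}$, both $v$ and $c_r$ keep their footprints. So each value of $r$ has probability at most $p$. It follows that

$$\phi_{t'}(C)\ge e^{-pj(t'-t)}\phi_t(C)\qquad(t'\ge t).$$

By Lemma 1 and (2), the expected number of components of size $j$ in $\Pi_t$ is $n_j(t)=\sum_Cm_t(C)\phi_t(C)$, summed over clusters of length $j$. At $t=(1-\epsilon)/p$,

$$n_j(t)\le\big((1-\epsilon)e^{\epsilon}\big)^jn_j(1/p)\le e^{-\epsilon^2j/2}\,n_j(1/p).$$

There are no more components than points, so $\sum_jn_j(1/p)\le1/p$. Thus $\Pi_t$ has a component of size at least $s$ with probability at most $p^{-1}e^{-\epsilon^2s/2}$.

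Finally, $|\Pi_t|\ge B$ with probability at least $1/2$, independently of the samples. Extending a run only enlarges its components, and the theorem follows. ∎

## Appendix B. The Probability that an Attempt Fails

We prove Lemma 3 conditionally on $\mathbf x_a$. Averaging then gives the stated form. All words are run from $\mathbf x_a$, and $\Pi$ carries the samples $i_{a+1},i_{a+2},\dots$. Put $\lambda=\Lambda/2\ge B$. Our choice of $J$ ensures that $\Lambda2^{-J}\le\eta/8$.

Define the *heat* of a footprint $A$ by

$$h(A)=\Pr\big[F(\Pi_\Lambda)\text{ conflicts with }A\big].$$

Heat is monotone and subadditive. A set of $j$ updates with footprint $A$ is *cold* if $h(A)\le\eta j$, and *small* if $j\le J$. A group is *tame* if it is small and every component of its isolated run is cold.

### B.1 Cold clusters occur in real runs

**Lemma 5.** *Let $\mathcal H$ be a family of small cold clusters, and let $I\subseteq[0,\Lambda]$ be an interval with $m_{|I|}(\mathcal H)\ge\nu$, where $0<\nu\le1/2$. Let $h(A)\le J\eta$. With probability at least $2\nu/3$, the run of $\Pi_\Lambda$ has a component $S$ inside $I$ that spells a word of $\mathcal H$, and all updates outside $S$ are compatible with $A$.*

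*Proof.* Shrink $I$ until $m_{|I|}(\mathcal H)=\nu$. Let $Y$ count the occurrences $S$ from $\mathcal H$ in $I$ with $F(\Pi_\Lambda\setminus S)\perp F(S)\cup A$. By Lemma 1 these are components, so they are disjoint. By (2), $\mathbb EY\ge\nu(1-2J\eta)$. Now (3) gives

$$\Pr[Y\ge1]\ge\nu(1-2J\eta-\nu/2)\ge2\nu/3.\qquad∎$$

### B.2 Cold groups stay small

A *jam* is a word $S$ with $J<|S|\le2J$ and the following property. When Attempt is applied to $S$ alone, it runs only tame groups, and it ends by merging all of $S$ into one group.

**Lemma 6.** $m_\lambda(\text{jams})\le\Lambda2^{-J}$.

*Proof.* For a jam $S$, let $A(S)$ be the union of all the footprints produced in this attempt. There are at most $J$ rounds, and each has total heat at most $2J\eta$. So $h(A(S))\le2J^2\eta=1/4$.

Let $\mathcal H_S$ be the family of small cold clusters that conflict with $A(S)$. Then $m_\Lambda(\mathcal H_S)<1/2$. Otherwise Lemma 5, with $A=\emptyset$, would give $h(A(S))\ge1/3$.

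Call an occurrence $S$ of a jam in $\Pi_\Lambda$ *isolated* if $\Pi_\Lambda\setminus S$ contains no occurrence from $\mathcal H_S$. By (2) and Markov's inequality, the expected number of isolated occurrences is at least $\frac12m_\Lambda(\text{jams})$.

We claim that isolated occurrences are disjoint. Apply the following auxiliary process to $\Pi_\Lambda$ for $J+1$ rounds, starting from singletons. In each round, delete the groups that are not tame, and then merge the conflicting groups that remain.

Let $S$ be isolated. The footprint of a tame group outside $S$ is a union of footprints of small cold clusters in $\Pi_\Lambda\setminus S$. It is therefore compatible with $A(S)$. By induction on the rounds, the groups inside $S$ evolve exactly as they would alone. So $S$ becomes one group and is then deleted. Deleted groups are disjoint, which proves the claim.

There are thus at most $|\Pi_\Lambda|$ isolated occurrences, and $m_\Lambda(\text{jams})\le2\Lambda$. Halving the time multiplies each term by at most $2^{-J-1}$. ∎

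### B.3 The first hot access

Execute a word one access at a time. At each moment, the updates started so far have a conflict graph, defined by the accesses made so far. Let $K$ be the component of the current update, $A$ the footprint of $K$ so far, and $z$ the next access. We call $z$ an *alarm* if

$$h(A\cup\{z\})>\eta|K|.$$

Before the first alarm, every component is cold. Indeed, a new update starts with an empty footprint. An access that is not an alarm leaves $K$ cold, and joining $K$ to other cold components preserves this by subadditivity.

A *seed* is a small word $K$ whose first alarm occurs during its last update, at a moment when its conflict graph is connected. We associate three footprints with a seed:

- $F_0$ is the footprint of all its updates but the last.
- $F_1$ is its whole footprint just before the alarm.
- $\alpha$ is the footprint of its last update, up to and including the alarm.

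Thus $F_0\subseteq F_1\subseteq F_0\cup\alpha$, and

$$h(F_0)\le\eta(|K|-1),\qquad h(F_1)\le\eta|K|<h(F_0\cup\alpha).\tag{4}$$

By Lemma 1, a component of a partial run has the same history when run alone. It has the same accesses, the same earlier components and the same alarms. Hence in any small word with an alarm, the component of the current update just before the first alarm is a seed.

**Lemma 7.** *If a word contains no seed and no jam as a subword, then Attempt succeeds on it, and all the components of its run are small and cold.*

*Proof.* Every group that is run is small. It has no alarm, since it contains no seed, and so it is tame.

Suppose a merge produces more than $J$ updates. Add the merged groups one at a time, keeping them connected, until their union $S$ first has more than $J$ updates. Then $|S|\le2J$. In earlier rounds no group inside $S$ conflicted with one outside, since the two would have been merged. So $S$ has the same history when attempted alone, and it is a jam. This is a contradiction.

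The attempt therefore succeeds. By Lemma 1, the components of the run are the components of the final tame groups. ∎

Let $N(t)=m_t(\text{seeds})$. This is a polynomial with nonnegative coefficients and $N(0)=0$. Since $\binom Bj\le\lambda^j/j!$, Lemmas 6 and 7 give

$$\Pr[\text{the attempt fails}]\le N(\lambda)+\Lambda2^{-J}.\tag{5}$$

The next lemma shows that the heat of a seed cannot come only from the beginning of a run.

**Lemma 8.** *Let $0<t\le\lambda$ satisfy $N(t)\le\eta/8$, and let $K$ be a seed. Let $\mathcal E_K$ be the event that $\Pi$ has a point at some time $\tau\in(t,\Lambda]$ such that*

- *$F(\Pi_{<\tau})\perp F_1$, and*
- *in the run of $\Pi$, the update at $\tau$ conflicts with $\alpha$ but not with $F_0$.*

*Then $\Pr[\mathcal E_K]\ge\eta/8$.*

*Proof.* By (4), with probability greater than $\eta$, the run of $\Pi_\Lambda$ conflicts with $\alpha$ but not with $F_0$. If in addition its first conflict with $\alpha$ comes after time $t$, then $\mathcal E_K$ holds. We are done if this has probability at least $\eta/2$.

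Otherwise, with probability at least $\eta/2$, the run of $\Pi_t$ conflicts with $\alpha$ but not with $F_0$. By Lemmas 6 and 7, all its components are small and cold, except with probability $N(t)+\Lambda2^{-J}\le\eta/4$. Let $\mathcal H$ be the family of small cold clusters that conflict with $\alpha$ but not with $F_0$. It follows that $m_t(\mathcal H)\ge\eta/4$.

Apply Lemma 5 with $I=(t,2t]$, $\nu=\eta/4$ and $A=F_1$. With probability at least $\eta/6$ it provides a component $S$. The first update of $S$ that conflicts with $\alpha$ witnesses $\mathcal E_K$. ∎

### B.4 Proof of Lemma 3

Consider an occurrence $S$ of a seed in $\Pi$, with its last point at time $\sigma$. Call it *live* if $F(\Pi_{<\sigma}\setminus S)\perp F_1$. By Lemma 1, the run of $\Pi$ then reaches the alarm of $S$, and $S$ is a component just before that access. In particular, $S$ is connected in the real run, and its real footprint contains $F_0\cup\alpha$.

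Distinct live occurrences are disjoint. If two of them have the same alarm, they are the same component. If they overlap and have different alarms, the later one contains the earlier one, because components only grow. The later seed would then have an alarm before its first alarm.

We now show that for $0<t\le\lambda$,

$$N(t)\le\eta/8\quad\Longrightarrow\quad N(t)\le\frac{32}{\eta}\min\{\beta_1,\beta_2\}.\tag{6}$$

Fix such a $t$, and write $N=N(t)$.

**The bound by $\beta_1$.** Let $Y$ count the occurrences $S\subseteq\Pi_t$ of seeds $K$ for which $\Pi\setminus S$ satisfies $\mathcal E_K$. These occurrences are live, and hence disjoint. By (2), (3) and Lemma 8,

$$\Pr[Y\ge1]\ge\frac{N\eta}8-\frac{N^2}2\ge\frac{N\eta}{16}.\tag{7}$$

Let $S$ be counted by $Y$, and let $A$ be its real footprint. We claim that some later update of $\Pi_\Lambda$ conflicts with $A$. Just after $S$ ends, the runs of $\Pi$ and $\Pi\setminus S$ differ only on variables written by $S$. Later updates behave identically in the two runs until one of them accesses such a variable, and that access conflicts with $A$. If there is no such access up to and including the witness of $\mathcal E_K$, then the witness conflicts with $\alpha\subseteq A$. This proves the claim.

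Next we bound the probability of such a conflict when $\rho_a\le\theta$. Condition on the Poisson times and on the first $k\le4\Lambda$ samples. Suppose that a live occurrence $S\subseteq\Pi_t$, with real footprint $A$, ends at the $k$-th sample. For a power of two $L$, let $Z_L$ be the set of Lemma 4 for $A$ and the next $L$ samples, run from the current state.

If $\rho_a\le\theta$, there is $L_0\le T$ with $1\le M(a,a+L_0]\le\theta L_0$. Take the power of two $L\in(L_0/4,L_0/2]$. Since $L_0\ge1/\theta\ge16\Lambda$, we have $L\ge4\Lambda$ and $k+L\le L_0$. All of $Z_L$ is connected to $S$ within the first $L_0$ samples. Therefore

$$|Z_L|\le\theta L_0\le4\theta L.$$

If one of the next $4\Lambda$ updates conflicts with $A$, then $Z_L$ also meets $\{1,\dots,4\Lambda\}$. By Lemma 4, for each $L$ these two properties hold together with probability at most $16\Lambda\theta$. There are at most $J$ choices of $L$, so the conditional probability is at most $16J\Lambda\theta=\eta/32$.

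The expected number of live occurrences in $\Pi_t$ is at most $N$. Summing over $k$ gives

$$\Pr[Y\ge1]\le\frac{N\eta}{32}+\Pr[\rho_a>\theta]+\Pr\big[|\Pi_\Lambda|>4\Lambda\big]\le\frac{N\eta}{32}+\beta_1.$$

Together with (7), this yields $N\le32\beta_1/\eta$.

**The bound by $\beta_2$.** For a seed $K$, define $g_K(\tau)$ as follows. If $F(\Pi_{<\tau})\perp F_1$, it is the conditional probability that a fresh update executed after $\Pi_{<\tau}$ conflicts with $\alpha$ but not with $F_0$. Otherwise it is zero. The expected number of witnesses in Lemma 8 is

$$\int_t^\Lambda\mathbb E\,g_K(\tau)\,d\tau\ge\eta/8.$$

Insert a copy of $K$ into $\Pi$, with its last update $u$ at time $\tau$. If $g_K(\tau)>0$, this copy is live. A fresh update that is compatible with $F_0$ behaves in the state just before $u$ as it does after $\Pi_{<\tau}$. The real footprint of $u$ contains $\alpha$. So the conflict degree of $u$ is at least $g_K(\tau)$.

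Occurrences of $K$ ending at $\tau$ have intensity $\frac{d}{d\tau}m_\tau(K)$, which is at least $m_t(K)/t$ for $\tau\ge t$. Each point ends at most one live occurrence. With $p=\eta/(16\Lambda)$, formula (2) gives

$$\frac{\beta_2}{\Lambda}\ \ge\ \mathbb E\sum_{k\le|\Pi_\Lambda|}(d_{a+k}-p)_+\ \ge\ \sum_K\frac{m_t(K)}t\int_t^\Lambda\mathbb E\big(g_K(\tau)-p\big)_+\,d\tau\ \ge\ \frac Nt\cdot\frac{\eta}{16}.$$

Since $t\le\Lambda/2$, we get $N\le8\beta_2/\eta$. This completes the proof of (6).

**Removing the hypothesis on $N$.** Let $\beta=\min\{\beta_1,\beta_2\}$. If $256\beta\ge\eta^2$, Lemma 3 is trivial. Otherwise $32\beta/\eta<\eta/8$, so by (6) the function $N$ never takes the value $\eta/8$ on $[0,\lambda]$. It is continuous and starts at zero, so $N(\lambda)<\eta/8$. Applying (6) at $t=\lambda$ and substituting in (5) proves the lemma. ∎

## Appendix C. Lower Bound Constructions

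Let $k=\lceil(c+2)\log_2T\rceil$, and let $f_1,\dots,f_R$ be independent uniformly random functions from $\{0,1\}^k$ to itself, where $R\le T$. Set $y_0=0$ and $y_j=f_j(y_{j-1})$.

Until $f_j(y_{j-1})$ is evaluated, $y_j$ is uniform and independent of everything observed. So the probability of evaluating $f_{j+1}(y_j)$ no later than the round that first evaluates $f_j(y_{j-1})$ is at most $T^c2^{-k}$. An algorithm with fewer than $R$ rounds therefore finds $y_R$ with probability at most $R(T^c+1)2^{-k}=o(1)$. In both constructions, each execution evaluates at most one function value, and the final state reveals $y_R$.

The variables are $\mathsf{in}_{j,r}$, $\mathsf{out}_{j,r,v}$ and $\mathsf{done}_j$, for $r\le k$ and $v\in\{0,1\}$. All start blank, except that $\mathsf{in}_{1,\cdot}$ holds $y_0$. Stage $j$ has two kinds of update.

- The *evaluator* reads $\mathsf{in}_{j,\cdot}$ and $\mathsf{done}_j$. If the input is complete and $\mathsf{done}_j$ is blank, it marks $\mathsf{done}_j$ and computes $y=f_j(\mathsf{in}_{j,\cdot})$. For each $r$, it then marks $\mathsf{out}_{j,r,v}$, where $v$ is bit $r$ of $y$.
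- The *guesser* $(j,r,v)$ reads $\mathsf{out}_{j,r,1-v}$. If that variable is marked, it halts, and we call this execution *wrong*. Otherwise it reads $\mathsf{in}_{j+1,r}$ and, if it is blank, writes $v$ there.

**Proof of Theorem 4(a).** For $j=1,\dots,R$, run the evaluator of stage $j$ and then its $2k$ guessers. A guesser that is not wrong reads an $\mathsf{out}$ variable that is never written. So each nontrivial component consists of one evaluator, its $k$ wrong guessers, and at most $k$ guessers from the previous stage. A single batch gives $\mathrm{OPT}\le2k+1$. Take $R=\lfloor T/(2k+1)\rfloor$, and pad with empty updates. ∎

**Proof of Theorem 4(b).** We enforce the same order with clocks. Each guesser of stage $j$ now first reads a flag $\mathsf{tick}_j$, and halts if it is blank.

Clock $j$ is a complete ternary tree of height $H$, with a counter at each internal node and one update for each leaf. That update halts if its leaf is already marked. Otherwise it marks the leaf and climbs. At each ancestor it increments the counter, and it continues only if the counter becomes two. The update that passes the root marks $\mathsf{tick}_j$.

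Sample in continuous time. Each leaf of clock $j$ has rate $(\ln2)/j$, and every other update has rate $R$.

At the times $j-\frac14$ and $j+\frac14$, the probability that a leaf of clock $j$ is marked lies respectively below and above $\frac12$, by at least $1/(16R)$. Each level of the tree applies the map $q\mapsto3q^2-2q^3$. This multiplies the distance from $\frac12$ by at least $11/8$ until that distance reaches $\frac14$. After that, it sends an error probability $e$ to at most $3e^2$. Hence for some $H=O(\log R)$, with probability $1-o(1)$, every tick $j$ falls in $[j-\frac14,j+\frac14]$.

Also with probability $1-o(1)$, every evaluator and guesser is sampled in every interval $[\frac i4,\frac{i+1}4]$ up to time $R+1$. On these events, the evaluator of stage $j$ fires before tick $j$. The guessers then copy $y_j$ correctly, and the next evaluator fires before tick $j+1$. The total rate is $kR^{O(1)}$. So we may take $R=T^{\Omega(1)}$ such that, with probability $1-o(1)$, the first $T$ samples cover the time interval $[0,R+1]$.

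It remains to bound the critical path on these events. A wrong guesser writes nothing, and reads only variables that are never written again. It can therefore only end an increasing path. Without the wrong guessers, the conflict graph splits into blocks. Block $j$ consists of clock $j$, the remaining guessers of stage $j$, and the executions of the evaluator of stage $j+1$. Outside its clock, a block has at most $k+1$ writing executions, and every edge involves a writer.

Inside a clock, each internal node is visited by at most three updates, of which at most one continues upward. Make that update the parent of the others. Make the first execution at a leaf the parent of all later executions there. This defines a forest of depth $O(H)$. The only other edges join two siblings that stop at the same node, so every simple path in the clock has length $O(H)$. The clock meets the rest of its block only at the update that marks the tick. Every increasing path thus has length $O(H+k)=O(\log T)$. ∎

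## Appendix D. Sampling without Replacement

Suppose the $n$ updates are to be applied once each, in a given uniformly random order. Give each update a private flag. The modified update halts if its flag is set. Otherwise it sets the flag and proceeds as before.

Let $T'$ be a power of two between $4n\ln n$ and $8n\ln n$. Draw $T'$ independent uniform symbols, and rename them so that their first appearances follow the given order. The renamed sequence is again independent and uniform. With probability $1-O(n^{-2})$, every update appears at least once and at most $O(\log n)$ times.

On this event, the modified run computes the required output. A repeated update can conflict only with its own first appearance. Cutting the longer sequence at the places that correspond to an optimal partition therefore multiplies component sizes by $O(\log n)$ at most. On the complementary event, the hindsight cost is at most $T'$, and we finish any missing updates serially. Parts (a) and (b) of Theorem 3 now give expected time $\tilde O(\kappa(n/P+\mathbb E[\mathrm{OPT}]))$ for the epoch. ∎
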